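# Small Communities in Degree-α Laplacian Embeddings: A Critical Normalization and an $n^{1/4}$ Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Hao proved a row-wise central limit theorem for spectral embeddings of $D^{-\alpha}AD^{-\alpha}$ and observed numerically that stronger normalization helps when communities are imbalanced. We determine how much imbalance these embeddings can bear. In a dense two-community block model with $n$ nodes and a minority of size $k$, the answer is governed by an explicit variance ratio $v_\alpha$. If $v_\alpha\neq2$, the embedding is consistent exactly when $k\gg n^{1/2}$, and the central limit theorem holds exactly when $k\gg n^{4/7}$. At the critical normalization $v_\alpha=2$, the bias caused by imbalance cancels to all orders. The central limit theorem then holds exactly when $k\gg n^{1/2}$, and consistency persists for $k\gg(n\log n)^{1/4}$. Up to the logarithm this is optimal: no choice of $\alpha$, even one made after seeing the graph, is consistent when $k\le cn^{1/4}$. We also find the sizes at which the embedding first separates the communities.

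## 1 Introduction

Spectral clustering represents the nodes of a graph by the leading eigenvectors of a matrix and then groups the resulting points. A small community is hard to represent in this way. A group of $k$ nodes in a dense graph contributes an eigenvalue of order $k$, while the noise has norm of order $\sqrt n$. This is the source of the familiar $\sqrt n$ barrier (Alon et al., 1998).

Park and Hao (2026) study the embeddings obtained from
$$D^{-\alpha}AD^{-\alpha},\qquad\alpha\in[0,1],$$
where $A$ is the adjacency matrix and $D$ is the degree matrix. For fixed community proportions, they show that the rows are asymptotically Gaussian and that the limiting community directions do not depend on $\alpha$. Their simulations nevertheless show that small values of $\alpha$ deteriorate as one community shrinks. We ask how small a community can be before their conclusions fail, and how much can be gained by choosing $\alpha$ well.

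To see what decides the answer, let $p$ be the edge probability within the majority and $q$ the edge probability between communities. After normalization, the noise variance in a minority row is larger than that in a majority row by the factor
$$v_\alpha=\Big(\frac pq\Big)^{2\alpha}\frac{q(1-q)}{p(1-p)}.\tag{1}$$
When $v_\alpha<2$, noise pulls the embedded minority toward the direction of the majority. When $v_\alpha>2$, it pushes the minority away. At $v_\alpha=2$ it does neither. Table 1 summarizes the consequences.

| Property | $v_\alpha<2$ | $v_\alpha=2$ | $v_\alpha>2$ |
|---|---|---|---|
| Separation of the communities | $c_\alpha\sqrt n$ | $n^{1/4}$ | $k\gg\log n$ suffices |
| Consistency | $n^{1/2}$ | $n^{1/4}$ | $n^{1/2}$ |
| Central limit theorem | $n^{4/7}$ | $n^{1/2}$ | $n^{4/7}$ |

*Table 1: Thresholds for the minority size $k$. The entries $n^{1/4}$ are determined up to factors $(\log n)^{\pm1/4}$.*

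If $q<p\le1/2$, both the adjacency matrix and the symmetric Laplacian have $v_\alpha<2$. The other two regimes can then be reached only with $\alpha>1/2$.

Row-wise limit theorems for those two classical matrices are due to Athreya et al. (2016) and Tang and Priebe (2018), and Cape et al. (2019) use them to compare the embeddings. Fan et al. (2025) give refined expansions for generalized Laplacians whose signal eigenvalues dominate the noise. Ali and Couillet (2018) optimize $\alpha$ for weakly separated communities of linear size. Liu et al. (2026) study eigenspace bias under heterogeneous noise, with an application to imbalanced block models. Small communities have also been approached by other methods, including peeling (Ailon et al., 2013; Mukherjee et al., 2023) and the Bethe Hessian (Li and Peel, 2026). To our knowledge, the critical normalization and the exponents $1/4$ and $4/7$ are new.

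Two ideas from random matrix theory underlie our analysis. The first is the description of an outlier and its eigenvector by a scalar equation (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2011), studied for inhomogeneous noise by Mergny et al. (2024) and Ferreira and Metz (2026). The second is that a single row creates an outlier when its squared norm exceeds twice the typical value (Nadakuditi and Newman, 2013; Alt et al., 2021; Tikhomirov and Youssef, 2021). The number $2$ in Table 1 has the same origin. Here, however, a growing number of rows sit exactly at that transition, carry a signal, and are weighted by random degrees.

We make three contributions. We locate the thresholds in Table 1, including the constant $c_\alpha$. We compute the limiting embedding when $k\asymp\sqrt n$, where the community directions do depend on $\alpha$. Finally, we prove a lower bound that applies to every rule for tuning $\alpha$, and give a plug-in rule that attains it up to $(\log n)^{1/4}$.

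Section 2 sets up the model, and Section 3 states the results. Section 4 applies them to particular block matrices, and Section 5 discusses their limitations. The proofs are in the appendix.

## 2 Degree-α Embeddings of an Imbalanced Block Model

**Model 1.** The nodes form a majority $\mathcal C_1$ of size $N=n-k$ and a minority $\mathcal C_2$ of size $k=k_n$. Edges are independent, there are no loops, and the block probabilities are fixed:
$$B=\begin{bmatrix}p&q\\q&r\end{bmatrix},\qquad p,q,r\in(0,1),\qquad\beta:=r-q^2/p>0.$$

This is a random dot product graph with latent positions $\nu_1=(\sqrt p,0)$ and $\nu_2=(q/\sqrt p,\sqrt\beta)$. Let $X$ be the $n\times2$ matrix of latent positions, and let $P=XX^\top=(p_{ij})$. The expected degree in $\mathcal C_\ell$ is $t_\ell$, and $T$ is the diagonal matrix of expected degrees. We write $a\ll b$ for $a/b\to0$ and assume the following throughout.

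**Condition 1.** $\log n\ll k\ll n/\log n$.

**Definition 1** (Park and Hao, 2026). The degree-$\alpha$ embedding is $\hat X_\alpha=[\hat u_1,\hat u_2]\hat\Lambda^{1/2}$. Here the diagonal matrix $\hat\Lambda$ holds the two largest eigenvalues of $D^{-\alpha}AD^{-\alpha}$, and $\hat u_1,\hat u_2$ are the corresponding unit eigenvectors.

An eigenvector of a multiple eigenvalue is chosen uniformly at random. We fix signs so that $\hat u_\ell$ has nonnegative sum over $\mathcal C_\ell$. The population target of $\hat X_\alpha$ is $T^{-\alpha}X$, so we compare
$$\hat Z=T^\alpha\hat X_\alpha$$
with $X$. This rescaling does not affect the row-normalized embedding. To give the communities equal weight, we use the norm
$$\|x\|_*^2=\frac1N\sum_{i\in\mathcal C_1}\|x_{i*}\|^2+\frac1k\sum_{i\in\mathcal C_2}\|x_{i*}\|^2,$$
where $x_{i*}$ is the $i$th row of $x$.

**Definition 2.** The embedding

- *separates the communities* if $\min_{c\in\mathbb R}\|c\hat u_2-\mathbf 1_{\mathcal C_2}\|_*\overset p\to0$;
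- is *consistent* if $\mathrm{err}_\alpha:=\min_{Q\text{ orthogonal}}\|\hat ZQ-X\|_*\overset p\to0$;
- *satisfies the central limit theorem* if there are orthogonal matrices $Q_n$, possibly random, such that for a fixed node $i$ of either community $\mathcal C_\ell$,
$$\sqrt k\,\big[(\hat ZQ_n)_{i*}-\nu_\ell\big]\overset d\to\mathcal N(0,\Sigma_\ell),\qquad\Sigma_\ell=\operatorname{diag}\Big(0,\frac{B_{\ell2}(1-B_{\ell2})}{\beta}\Big).$$

**Remark 1.** The last property is the form that Corollary 1 of Park and Hao takes under increasing imbalance. Let $\nu_1^*,\nu_2^*$ be the basis dual to $\nu_1,\nu_2$, so that $\nu_2^*=(0,\beta^{-1/2})$. With proportions $\pi=(\pi_1,\pi_2)$, their result assigns a row of $\hat Z$ in $\mathcal C_\ell$ the covariance
$$\frac1n\sum_{m=1}^2\pi_mB_{\ell m}(1-B_{\ell m})\Big(\frac{\nu_m^*}{\pi_m}-\frac{\alpha\nu_\ell}{(B\pi)_\ell}\Big)^{\otimes2}.$$
When $\pi_2=k/n\to0$, this equals $(\Sigma_\ell+o(1))/k$.

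## 3 Thresholds for the Size of the Minority

Fix $\alpha\in[0,1]$ and write $v=v_\alpha$ and $\sigma^2=p(1-p)$. The strength of the minority signal is
$$\theta=\Big(\frac{t_1}{t_2}\Big)^{2\alpha}\frac{\beta k}{\sigma\sqrt N}=(1+o(1))\frac{v\sigma\beta}{q(1-q)}\cdot\frac k{\sqrt n}.$$
For $\theta>\max\{0,2-v\}$, define
$$R(\theta)=\frac{1-g_*^4}{1-(v-1)^2g_*^4},\qquad g_*=\frac2{\theta+\sqrt{\theta^2+4(v-1)}}\in(0,1).\tag{2}$$
Set $R(\theta)=0$ for $0<\theta\le2-v$. Then $R(\theta)-1$ has the sign of $v-2$. In particular, $R\equiv1$ when $v=2$.

**Theorem 1 (Separation).**

(a) Let $v<2$ and $c_\alpha=\frac{q(1-q)}{\sigma\beta}\big(\frac2v-1\big)$. Separation holds if $\liminf k/\sqrt n>c_\alpha$ and fails if $\limsup k/\sqrt n<c_\alpha$.

(b) Let $v=2$. Separation holds if $k\gg(n\log n)^{1/4}$ and fails if $k\ll(n/\log n)^{1/4}$.

(c) Let $v>2$. Separation holds for every $k$ satisfying Condition 1.

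Under each of these sufficient conditions, the $k$ entries of $\hat u_2$ that are largest in absolute value include all but $o_P(k)$ of the minority nodes.

**Theorem 2 (Consistency).**

(a) If $v\neq2$, the embedding is consistent if and only if $k\gg\sqrt n$.

(b) If $v=2$, it is consistent whenever $k\gg(n\log n)^{1/4}$.

(c) There is a constant $c=c(B)>0$ such that, if $k\le cn^{1/4}$, then
$$\mathbb P\Big(\inf_{\alpha\in[0,1]}\mathrm{err}_\alpha\ge c\Big)\to1.$$

(d) If $\theta\to\theta_0\in(0,\infty)$, then $\|\hat Z-X'\|_*\overset p\to0$, where $X'$ is obtained from $X$ by replacing $\nu_2$ with $\big(q/\sqrt p,\sqrt{\beta R(\theta_0)}\big)$.

**Theorem 3 (Central limit theorem).** If $v\neq2$, the central limit theorem holds if and only if $k\gg n^{4/7}$. If $v=2$, it holds if and only if $k\gg\sqrt n$.

More precisely, when $k\gg\sqrt n$ there are deterministic $Q_n$ and $b_n$ such that, for a fixed $i\in\mathcal C_\ell$,
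$$\sqrt k\,\big[(\hat ZQ_n)_{i*}-\nu_\ell-\mathbf 1\{\ell=2\}(0,b_n)\big]\overset d\to\mathcal N(0,\Sigma_\ell),\qquad b_n=(1+o(1))\frac{\sqrt\beta\,v(v-2)}{2\theta^4}.\tag{3}$$

**Interpretation.** When $k\asymp\sqrt n$, the limiting angle between the two communities has tangent $\sqrt{p\beta R(\theta_0)}/q$. Thus row normalization no longer makes different values of $\alpha$ equivalent at first order. For larger $k$, the distortion has order $n^2/k^4$, and it falls below the noise level $k^{-1/2}$ at $k\asymp n^{4/7}$. At the critical normalization, the embedding recovers the latent positions even when the second population eigenvalue is smaller than the norm of the noise by a factor of almost $n^{1/4}$.

**Proof Sketch.** Scale the noise in the majority block to have spectrum $[-2,2]$, and let $g(z)=(z-\sqrt{z^2-4})/2$. Eliminating the majority nodes leaves a $k\times k$ matrix of the approximate form
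$$\theta ee^\top-F(z)I+\Xi(z),\qquad F(z)=z-vg(z),$$
where $e$ is the constant unit vector and $\Xi(z)$ is a centered random matrix.

If $\|\Xi\|\ll\theta$, the second eigenvalue solves $F(\lambda)=\theta$, and its eigenvector has mass $1/F'(\lambda)$ on the minority. The squared second coordinate of the minority is therefore multiplied by $\lambda/(\theta F'(\lambda))=R(\theta)$. For $v=2$ we have $F(z)=\sqrt{z^2-4}$, and this factor is exactly one.

For the lower bounds, we show that $\Xi$ has a positive eigenvalue comparable to its norm, while $e^\top\Xi e$ is much smaller. The eigenvector can therefore be close to constant on the minority only if $\|\Xi\|=O(\theta)$. This forces its mass there to be at least of order $1/k$. Consistency requires mass of order $k/\sqrt n$, so $k$ must be at least of order $n^{1/4}$.

The main difficulty is that the degree fluctuations can exceed the distance between the eigenvalue and the bulk spectrum. We handle this by conditioning on the majority subgraph and retaining its degrees exactly.

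## 4 Comparing Normalizations Under Imbalance

For $p\ne q$, the equation $v_\alpha=2$ has the unique solution
$$\alpha_c=\frac{\log\{2p(1-p)/(q(1-q))\}}{2\log(p/q)}.$$
Suppose that $q<p\le1/2$. Then $v_0<1<v_{1/2}<2$, and $v_1$ is the odds ratio $p(1-q)/(q(1-p))$. Hence $\alpha_c\in(1/2,1)$ whenever this odds ratio exceeds $2$. For example, Park and Hao use the block matrix $(p,q,r)=(0.25,0.10,0.10)$ with balanced communities. If its second community is made small, then $\alpha_c\approx0.78$.

Their imbalance experiment uses $p=r=0.30$ and $q=0.21$. Here $v_\alpha<2$ throughout $[0,1]$, and
$$c_0\approx3.62,\qquad c_{1/2}\approx1.83,\qquad c_1\approx0.57.$$
At their sample size $n=350$, these constants correspond to minorities of about $68$, $34$ and $11$ nodes. Their smallest minority has $35$ nodes. Although the thresholds are asymptotic, they agree with the reported deterioration for small $\alpha$. The ordering reverses for a dense minority with $q>p$, since $v_\alpha$ then decreases in $\alpha$.

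The critical normalization can be learned from the graph. Let $n\hat p$ be a median degree, and let $n\hat q$ be a degree farthest from it. Let $\hat\alpha$ be the resulting plug-in estimate of $\alpha_c$, truncated to $[0,1]$.

**Corollary 1.** Suppose that $p\neq q$ and $\alpha_c\in[0,1]$. If $k\gg(n\log n)^{1/4}$, then $\mathrm{err}_{\hat\alpha}\overset p\to0$. If $k\le cn^{1/4}$, no rule for selecting $\alpha\in[0,1]$ gives a consistent embedding.

## 5 Discussion

Under severe imbalance, the choice of $\alpha$ changes the exponent of the smallest community that can be embedded correctly. When $\alpha_c\in[0,1]$, it is the only fixed choice that improves on the exponent $1/2$, and it attains the optimal exponent $1/4$.

Our lower bounds concern the embedding and are not information-theoretic. When $p\neq q$, the degrees alone identify the minority. We have also not analyzed the subsequent $k$-means step, which has its own difficulties with unequal clusters.

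A logarithmic gap remains at $n^{1/4}$. In addition, the exact cancellation at $v=2$ uses the semicircle law of a homogeneous majority, and we do not claim that it persists under degree correction.

## Appendix A: Proofs

Sections A.1 and A.2 collect notation and general estimates. Section A.3 treats $k=O(\sqrt n)$, Section A.4 treats $k\gg\sqrt n$, and Section A.5 assembles the theorems.

### A.1 Notation and Preliminaries

Unless stated otherwise, estimates hold with probability at least $1-n^{-a}$ for any fixed $a$ and all large $n$. Constants may depend on $a$ and $B$. For vectors and matrices, $O(\cdot)$ and $o(\cdot)$ refer to the Euclidean and spectral norms. Through Section A.3, the underlying random events hold simultaneously for all $\alpha\in[0,1]$.

| Quantity | Definition |
|---|---|
| $\delta,\ \varepsilon,\ \eta$ | $\sqrt{\log n/n},\quad\sqrt{k/n},\quad\sqrt{\log n/k}$ |
| $f,\ e$ | $\mathbf 1_{\mathcal C_1}/\sqrt N,\quad\mathbf 1_{\mathcal C_2}/\sqrt k$ |
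| $\Omega,\ \omega,\ v_n$ | $t_1^\alpha T^{-\alpha},\quad(t_1/t_2)^\alpha,\quad\omega^2q(1-q)/\sigma^2$ |
| $\Delta$ | $T^\alpha D^{-\alpha}$, with diagonal blocks $\Delta_1,\Delta_2$ |
| $\Delta_0$ | $\operatorname{diag}\big((t_1/d_j^0)^\alpha:j\in\mathcal C_1\big)$, where $d_j^0=\sum_{l\in\mathcal C_1}a_{jl}+kq$ |
| $M,\ \hat M$ | $\Omega A\Omega/(\sigma\sqrt N),\quad\Delta M\Delta$ |

By Condition 1,
$$\eta\to0,\qquad\delta\ll\varepsilon\ll\min\{1,\theta\},\qquad\delta\ll k^{-1/2}\asymp\varepsilon/\theta,\qquad v_n=v+O(\varepsilon^2).$$
The matrix $\hat M$ is a multiple of $D^{-\alpha}AD^{-\alpha}$. Writing $\hat\lambda_j$ for its eigenvalues, we have
$$\hat Z=(\sigma\sqrt N)^{1/2}\,\Omega^{-1}\big[\hat\lambda_1^{1/2}\hat u_1,\ \hat\lambda_2^{1/2}\hat u_2\big].$$
With $\hat m=\sum_{i\in\mathcal C_2}\hat u_{2i}^2$, it follows that
$$\frac1k\sum_{i\in\mathcal C_2}\hat Z_{i2}^2=\frac{\beta\hat\lambda_2\hat m}\theta,\qquad\frac1N\sum_{i\in\mathcal C_1}\hat Z_{i2}^2=\frac{\sigma\hat\lambda_2(1-\hat m)}{\sqrt N}.\tag{4}$$

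Splitting $A=P+(A-P)$ gives $M=\bar M+\mathcal W$, where
$$\bar M=\mu ff^\top+\chi(fe^\top+ef^\top)+\Big(\theta+\frac{\chi^2}\mu\Big)ee^\top,\qquad\mathcal W=\begin{bmatrix}W&Y\\Y^\top&W_2\end{bmatrix}.$$
Here $\mu=p\sqrt N/\sigma$ and $\chi=\omega q\sqrt k/\sigma$, so $\chi/\mu\asymp\varepsilon$. The entries of $Y$ are independent and centered, with variance $v_n/N$. They are independent of $(W,\Delta_0)$.

We use two published results.

1. *Rigidity and the local law* (Benaych-Georges and Knowles, 2018, Theorems 2.6 and 2.9 and Remark 2.7). Let $W_0$ be symmetric with zero diagonal and independent centered upper-triangular entries of variance $1/N$ and size $O(N^{-1/2})$. Then its ordered eigenvalues lie within $N^{-0.6}$ of the quantiles $\gamma_1>\dots>\gamma_N$ of the semicircle law. Also, the diagonal entries of $(z-W_0)^{-1}$ are $O(1)$, uniformly over bounded $z$ with $\operatorname{Im}z\ge N^{-1/2}$. Our $W$ differs from such a matrix by $O(n^{-1/2})I$.

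2. *The Hanson–Wright inequality* (Rudelson and Vershynin, 2013, Theorem 1.1). If $\xi$ has independent centered coordinates with bounded sub-Gaussian norms, then $|\xi^\top J\xi-\mathbb E\xi^\top J\xi|\le C(\sqrt t\|J\|_F+t\|J\|)$ with probability at least $1-2e^{-t}$.

The function $g(z)$ is the integral of $(z-x)^{-1}$ against the semicircle law. It satisfies $z=g+1/g$ and $g'=-g^2/(1-g^2)$. Hence
$$F=\frac{1-(v-1)g^2}g,\qquad F'=\frac{1+(v-1)g^2}{1-g^2},$$
and $F$ increases on $[2,\infty)$ from $2-v$. For $\theta>\max\{0,2-v\}$, the solution $\lambda_*$ of $F(\lambda_*)=\theta$ has $g(\lambda_*)=g_*$. Therefore
$$\frac{\lambda_*}{\theta F'(\lambda_*)}=R(\theta).\tag{5}$$

### A.2 Helper Lemmas

**Lemma 1.** We have
$$\Delta-I=O(\delta),\quad\Delta_0-I=O(\delta),\quad\Delta_0^2\Delta_1^{-2}-I=O(\eta\varepsilon^2),\quad\mathcal W=O(1),\quad W_2=O(\varepsilon).$$
For $a,b\in\{e,f\}$, the number $a^\top\mathcal Wb$ and every entry of $\mathcal Wb$ are $O(\delta)$.

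*Proof.* By Hoeffding's inequality, all degrees $d_i$ are within $O(\sqrt{n\log n})$ of their means, and $d_j-d_j^0=O(\sqrt{k\log n})$. This gives the first three bounds. The same inequality gives the last statement. Applied over $1/4$-nets of the unit spheres, it gives the two norm bounds. These events do not depend on $\alpha$, which only rescales the blocks of $\mathcal W$ by bounded factors. ∎

**Lemma 2.** Let $J$ be a symmetric $N\times N$ matrix independent of $Y$. Put
$$\Xi_J=Y^\top JY-v_n\frac{\operatorname{tr}J}NI,\qquad\zeta_J=\frac{\sqrt k\|J\|_F+k\|J\|}n.$$
Then $\|\Xi_J\|\le C\zeta_J$ and $|e^\top\Xi_Je|\le C\eta\zeta_J$. If $J\succeq0$, then also $\lambda_{\max}(\Xi_J)\ge c\zeta_J$.

For a vector $a$ independent of $Y$, we have $\|Y^\top a\|\le C\varepsilon\|a\|$ and $|a^\top Ye|\le C\delta\|a\|$.

*Proof.* For a unit vector $x$, the coordinates of $\sqrt NYx$ are independent and sub-Gaussian, with variance $v_n$. The Hanson–Wright inequality with $t\asymp k$, applied over a net of $9^k$ points, bounds $\|\Xi_J\|$. With $t\asymp\log n$, it bounds $e^\top\Xi_Je$ and each diagonal entry by $C\eta\zeta_J$. In particular, $\operatorname{tr}\Xi_J=o(k\zeta_J)$. The statements about $a$ follow from the case $J=aa^\top$ and from Hoeffding's inequality.

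Now let $J\succeq0$. Write $J=J_1+J_2$, where $J_1$ is the spectral part belonging to the $k$ largest eigenvalues. Then $\operatorname{tr}J_1\le\sqrt k\|J\|_F$ and $\|J_2\|\le\|J\|_F/\sqrt k$. If $\psi$ is a top unit eigenvector, Bernstein's inequality gives $\|Y^\top\psi\|^2\ge ck/n$. Applying the norm bound to $\Xi_{J_2}$, we obtain
$$\lambda_{\max}(\Xi_J)\ge ck\|J\|/n-C\sqrt k\|J\|_F/n.$$
This proves the claim when $\sqrt k\|J\|/\|J\|_F$ exceeds a large constant.

Otherwise $\zeta_J\asymp\sqrt k\,s$, where $s=\|J\|_F/n$. Each off-diagonal entry of $\Xi_J$ has second moment of order $s^2$, and its fourth moment is $O(s^4)$ by Hanson–Wright. By the Paley–Zygmund inequality, it exceeds $cs$ in absolute value with probability at least $c$.

Entries indexed by disjoint pairs are independent. The pairs joining two disjoint sets of $\lfloor k/2\rfloor$ indices split into $\lfloor k/2\rfloor$ perfect matchings. Hoeffding's inequality on each matching gives $\|\Xi_J\|_F^2\ge ck\zeta_J^2$. The absolute eigenvalues of $\Xi_J$ therefore sum to at least $\|\Xi_J\|_F^2/\|\Xi_J\|\ge ck\zeta_J$. Since the trace is $o(k\zeta_J)$, one eigenvalue is at least $c\zeta_J$. ∎

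We apply Lemma 2 to families indexed by $\alpha$ and a spectral parameter $z$. These families are determined by the majority subgraph, and their norms and Lipschitz constants are polynomial in $n$. A union bound over a net of polynomial size makes the conclusions simultaneous in $(\alpha,z)$, up to a negligible additive error $n^{-10}$.

We next remove the leading eigenvector. Diagonalizing $\bar M$ on the span of $f$ and $e$ gives $\bar M=\theta_1u_1u_1^\top+\theta_2u_2u_2^\top$, with
$$\theta_1=\mu(1+O(\varepsilon^2)),\qquad\theta_2=\theta(1+O(\varepsilon^2)),$$
$$u_1=f\cos\phi+e\sin\phi,\qquad u_2=e\cos\phi-f\sin\phi,\qquad\phi\asymp\varepsilon.$$
Define $\bar Z$ in the same way as $\hat Z$, using these eigenpairs. Then $\bar Z\bar Z^\top=P$, so $\bar Z\bar Q=X$ for a deterministic orthogonal matrix $\bar Q$. The majority rows of $\bar Z$ equal $\nu_1+O(\varepsilon^2)$, and its minority rows have positive second coordinate. Hence $\bar Q=I+O(\varepsilon^2)$.

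For a unit vector $a$, write $\Pi^\perp(a)=I-aa^\top$. Put
$$\mathcal W^\circ=\Pi^\perp(u_1)\mathcal W\,\Pi^\perp(u_1),\qquad M^\circ=\theta_2u_2u_2^\top+\mathcal W^\circ.$$

**Lemma 3.** We have $\max_i|\hat Z_{i1}-\bar Z_{i1}|=O(\delta)$ and
$$\hat M-\hat\lambda_1\hat u_1\hat u_1^\top=M^\circ+O((1+\theta)\delta).$$
In particular, $\hat\lambda_2=O(1+\theta)$. Moreover, the second column of $\hat Z$ satisfies
$$\mathrm{err}_\alpha-o(1)\le\|\hat Z_{*2}-\sqrt\beta\,\mathbf 1_{\mathcal C_2}\|_*\le C\,\mathrm{err}_\alpha+o(1).\tag{6}$$

*Proof.* Write $\hat M=\theta_1aa^\top+\mathcal B$, where $a=\Delta u_1$ and $\mathcal B=\Delta(\theta_2u_2u_2^\top+\mathcal W)\Delta$. Then $\|\mathcal B\|=O(1+\theta)=o(\theta_1)$ and $\|\mathcal Ba\|=O(1+\theta\delta)=O(1)$. Thus $a$ is an approximate eigenvector with residual $O(1)$ and spectral gap of order $\theta_1$. It follows that
$$\hat\lambda_1=\theta_1(1+O(\delta)),\qquad\Pi^\perp(\hat u_1)a=O(1/\theta_1),\qquad\hat u_1=u_1+O(\delta).$$
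Multiplying $\hat M$ on both sides by $\Pi^\perp(\hat u_1)$ gives the matrix estimate.

The rows of $M$ have norm $O(1)$, and $(Mu_1)_i=\theta_1u_{1i}+O(\delta)$ with $\theta_1u_{1i}\asymp1$. The equation $\hat\lambda_1\hat u_1=\Delta M\Delta\hat u_1$ therefore gives $\hat u_{1i}=u_{1i}(1+O(\delta))$, which proves the entrywise estimate.

The first columns of $\hat Z$ and $X$ thus agree up to $o(1)$, giving the first inequality in (6). Since $\nu_1,\nu_2$ are linearly independent, it also follows that the optimal $Q$ equals $\operatorname{diag}(1,\pm1)+O(\mathrm{err}_\alpha)+o(1)$. By our sign convention, replacing $-1$ with $+1$ cannot increase the error. This gives the second inequality. ∎

The last helper lemma concerns the majority block
$$H=\Delta_0M_{11}\Delta_0=\mu f'f'^\top+W',\qquad f'=\Delta_0f,\quad W'=\Delta_0W\Delta_0.$$
Let its eigenvalues be $h_1\ge\dots\ge h_N$, with unit eigenvectors $\psi_a$ and $f'^\top\psi_1\ge0$. For $z>h_2$, define
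$$G(z)=\sum_{a\ge2}\frac{\psi_a\psi_a^\top}{z-h_a},\qquad w=\mu\,\Pi^\perp(\psi_1)f'.$$

**Lemma 4.**

(a) We have $h_1=\mu(1+O(\delta))$, $f'^\top\psi_1=1+O(\delta)$ and $w=O(1)$. For $a\ge2$, $h_a=\gamma_a+O(\delta)$.

(b) If $z=2+\kappa$ with $\delta\ll\kappa=O(1)$, then $\|G\|\asymp\kappa^{-1}$ and
$$\frac{\operatorname{tr}G}N=g(z)+O(\delta\kappa^{-1/2}),\qquad\frac{\operatorname{tr}G^2}N=(1+o(1))|g'(z)|\asymp\kappa^{-1/2}.$$
In addition, $w^\top Gw=O(1)$ and $\max_jG_{jj}=O(1)$.

(c) For every $z>h_2$, $\|Gw\|^2\le C(\|G\|+n^{-1/4}\|G\|^2)$.

*Proof.* Both $\mu\|f'\|^2$ and $\mu(f'^\top\psi_1)^2$ equal $h_1+O(1)$. Projecting the equation $H\psi_1=h_1\psi_1$ gives
$$(f'^\top\psi_1)\,w=-\Pi^\perp(\psi_1)W'\psi_1,\tag{7}$$
so $w=O(1)$. The locations of the other eigenvalues follow from rigidity, interlacing and $W'=W+O(\delta)$. This proves (a).

For (b), divide the semicircle law into $N$ intervals of mass $1/N$. For $a\ge2$, every $x$ in the $a$th interval is within $O(\delta)$ of $h_a$. Replacing $h_a$ by $x$ changes $(z-h_a)^{-1}$ by $O(\delta(z-x)^{-2})$ and changes its square by a factor $1+O(\delta/\kappa)$. Integration gives both trace estimates. The omitted first interval contributes $O(1/(N\kappa))$ and $O(1/(N\kappa^2))$, which are within the stated errors.

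Let $S$ be the compression of the positive definite matrix $z-W'$ to $\psi_1^\perp$. The compression of $z-H$ is $S-ww^\top/\mu\succeq S/2$. Hence $G\preceq2S^{-1}$, where $S^{-1}$ is extended by zero. By (7) and the positivity of the Schur complement in $z-W'$,
$$(f'^\top\psi_1)^2\,w^\top S^{-1}w\le z-\psi_1^\top W'\psi_1=O(1).$$
Also,
$$S^{-1}\preceq(z-W')^{-1}\preceq2(z-W)^{-1}\preceq10\operatorname{Re}(z+\mathrm i\kappa-W)^{-1},$$
where the last step uses $z-W\succeq\kappa I/2$. The local law now bounds $G_{jj}$.

For (c), take $z'=2+n^{-1/4}$. Since $z'-h_a\le z-h_a+2n^{-1/4}$, we have
$$G(z)^2\preceq\big(\|G(z)\|+2n^{-1/4}\|G(z)\|^2\big)G(z').$$
Apply (b) at $z'$. ∎

### A.3 Reduction to the Minority

In this section $k=O(\sqrt n)$, and constants may depend on $\sup k/\sqrt n$. By Lemma 3, $\hat\lambda_2\le C_0$ for a large constant $C_0$. Define
$$\zeta(z)=\zeta_{G(z)},\qquad g_n(z)=\frac1N\operatorname{tr}(\Delta_0G\Delta_0),\qquad\Xi(z)=\Xi_{\Delta_0G\Delta_0}.$$
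The function $\zeta$ is continuous on $(h_2,\infty)$ and decreases from infinity. Let $z_0$ solve $\zeta(z_0)=\eta^{-1/2}$. For $z=2+\kappa$ with $\delta\ll\kappa=O(1)$, Lemma 4 gives
$$\zeta(z)\asymp\varepsilon\kappa^{-1/4}+\varepsilon^2\kappa^{-1}=o(1),\tag{8}$$
so every such $z$ exceeds $z_0$. On $[z_0,C_0]$ we have
$$c\varepsilon\le\zeta\le\eta^{-1/2},\qquad\varepsilon^2\|G\|\le\zeta,\qquad\|G\|\le n.$$

Put $V=\Delta_0M_{12}=\chi f'e^\top+\Delta_0Y$ and $E=z(\Delta_0^2\Delta_1^{-2}-I)$. With $\Gamma=\operatorname{diag}(\Delta_0^{-1},I)\Delta=I+O(\delta)$, we have the exact identity
$$\hat M-z=\Gamma\begin{bmatrix}H-z-E&V\\V^\top&M_{22}-z\Delta_2^{-2}\end{bmatrix}\Gamma.$$
On $[z_0,C_0]$, Lemma 1 gives $\|E\|\|G\|=O(\eta\zeta)=o(1)$. The upper left block is therefore invertible and has exactly one positive eigenvalue. Its Schur complement is
$$K(z)=M_{22}-z\Delta_2^{-2}+V^\top(z+E-H)^{-1}V.$$
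By Sylvester's law of inertia, $\lambda_{\max}(K(z))$ has the same sign as $\hat\lambda_2-z$.

**Proposition 1.** Uniformly on $[z_0,C_0]$,
$$K(z)=\theta ee^\top-(z-v_ng_n(z))I+\Xi(z)+O(\varepsilon)+o(\zeta(z)).\tag{9}$$
Moreover, $\hat\lambda_2>z_0$, and $\Gamma\hat u_2$ is a positive multiple of a vector $(y,x)$ with $\|x\|=1$ and $K(\hat\lambda_2)x=0$. This vector satisfies
$$\hat m=\frac{1+o(1)}{1+\|y\|^2},\qquad\|y\|\le C\zeta(\hat\lambda_2)/\varepsilon.\tag{10}$$

*Proof.* Write $G_H=(z-H)^{-1}=G-\psi_1\psi_1^\top/(h_1-z)$. Since $V^\top\psi_1=\chi(1+O(\delta))e+O(1)$,
$$M_{22}-z\Delta_2^{-2}-\frac{V^\top\psi_1\psi_1^\top V}{h_1-z}=\theta ee^\top-zI+O(\varepsilon).$$
Next,
$$GV=G\Delta_0Y+(\chi/\mu)Gwe^\top.\tag{11}$$
Lemma 2, applied with $a=\Delta_0Gw$, gives
$$V^\top GV=v_ng_nI+\Xi+O(\varepsilon^2\|Gw\|).$$
By Lemma 4(c), the error is $O(\varepsilon\sqrt\zeta+n^{-1/8}\zeta)=o(\zeta)$.

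It remains to account for $E$. Lemma 2 with $J=\Delta_0G^2\Delta_0$ gives
$$\|G\Delta_0Y\|^2\le C(\|G\|_F^2+k\|G\|^2)/n\le C\zeta^2/\varepsilon^2.$$
The second term of (11) is $o(\zeta/\varepsilon)$, and $G_HV=GV+O(\varepsilon)$. Hence $\|G_HV\|\le C\zeta/\varepsilon$. The identity
$$(z+E-H)^{-1}=G_H-G_HE(I+G_HE)^{-1}G_H$$
shows that $E$ changes $K$ by $O(\|E\|\|G_HV\|^2)=O(\eta\zeta^2)=o(\zeta)$. This proves (9).

By (9) and the lower bound in Lemma 2, $\lambda_{\max}(K(z_0))\ge c\eta^{-1/2}-C>0$. Thus $\hat\lambda_2>z_0$. At $z=\hat\lambda_2$, the eigenvector equation reads
$$K(z)x=0,\qquad y=(I+G_HE)^{-1}G_HVx.\tag{12}$$
In particular $x\neq0$, so it can be normalized, and (10) follows. ∎

The restriction of $\hat u_2$ to the minority equals $\sqrt{\hat m}\,(x+o(1))$. Separation therefore requires $x-e\to0$. The next lemma is the main tool for the lower bounds.

**Lemma 5.** There is a constant $c_0>0$ such that, if $\|x-e\|\le c_0$, then at $z=\hat\lambda_2$,
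$$\zeta\le C\theta,\qquad\|G\|_F^2\le Cnk,\qquad\hat m\ge c/k,$$
and
$$z-v_ng_n(z)\le\theta\big(1+C\|x-e\|+o(1)\big).\tag{13}$$

*Proof.* We have both $\lambda_{\max}(K(z))=0$ and $x^\top K(z)x=0$. By (9) and Lemma 2, these give, respectively, the two inequalities
$$c\zeta-C\varepsilon\le z-v_ng_n(z)\le\theta+\big(C\|x-e\|+o(1)\big)\zeta+C\varepsilon.$$
Since $\varepsilon=o(\theta)$, taking $c_0$ small gives $\zeta\le C\theta$, and then (13). The definition of $\zeta$ gives the bound on $\|G\|_F$. Finally, (10) gives $\|y\|\le C\theta/\varepsilon\le C\sqrt k$, so $\hat m\ge c/k$. ∎

**Proposition 2.**

(a) Under any of the sufficient conditions in Theorem 1,
$$x=e+o(1),\qquad\hat\lambda_2=\lambda_*+o(1),\qquad\hat m=\frac{1+o(1)}{F'(\lambda_*)},\qquad\varepsilon\|y\|=o(1).$$
Furthermore, $y$ is within Euclidean distance $o(1)$ of a vector whose entries are uniformly $o(k^{-1/2})$.

(b) If $\theta\to\theta_0\in(0,2-v]$, then $\hat m=o(1)$.

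*Proof.* Consider $z=2+\kappa$, where either $\kappa\asymp1$ or $\kappa\asymp\theta^2\gg\delta$. The condition $\theta^2\gg\delta$ is equivalent to $k\gg(n\log n)^{1/4}$. By (8), $\zeta\asymp\varepsilon$ in the first case and $\zeta\asymp n^{-1/4}+k^{-1}$ in the second. In both cases,
$$\zeta=o(\theta),\qquad\delta\kappa^{-1/2}=o(\theta),\qquad\theta=O(\sqrt\kappa).$$
Since $v_n-v=o(\theta)$, Lemma 4(b) and (9) give
$$K(z)=\theta ee^\top-F(z)I+o(\theta).\tag{14}$$
Lemma 4(b) also gives $\varepsilon\|Gw\|=O(\varepsilon\kappa^{-1/2})=o(1)$. Now apply Lemma 2 to $J=\Delta_0G^2\Delta_0$, for which $\zeta_J=O(\zeta/\kappa)=o(\kappa^{-1/2})$. Together with (11), this gives, uniformly over unit vectors $a$,
$$GV=G\Delta_0Y+o(1),\qquad\|GVa\|^2=(1+o(1))\,v|g'(z)|.\tag{15}$$

For (a), every $z$ with $|F(z)-\theta|\le c\theta$ is of the above form when $c$ is small. Indeed, $\kappa\asymp1$ if $v\ne2$, and $\kappa\asymp\theta^2$ if $v=2$. By (14) and the sign rule, $F(\hat\lambda_2)=\theta(1+o(1))$. Hence $\hat\lambda_2-2=(1+o(1))(\lambda_*-2)$, and $K(\hat\lambda_2)x=0$ gives $x=e+o(1)$.

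We have $\|E\|\|G\|\|G_HV\|=O(\eta\varepsilon\zeta/\kappa)=o(1)$. Thus (12) and (15) give $y=G\Delta_0Yx+o(1)$ and $1+\|y\|^2=(1+o(1))F'(\lambda_*)$. By (10), this yields the formula for $\hat m$, and also $\varepsilon\|y\|=O(\zeta)=o(1)$.

Each row of $G$ has squared norm at most $\|G\|\max_jG_{jj}=O(1/\kappa)$. By the last part of Lemma 2, every entry of $G\Delta_0Yx$ is therefore bounded by
$$C\kappa^{-1/2}(\delta+\varepsilon\|x-e\|)=o(\varepsilon/\theta)=o(k^{-1/2}).$$

For (b), fix $z\in(2,C_0)$. Since $F(z)>\theta_0$, (14) gives $\hat\lambda_2<z$. By (12), the monotonicity of $G^2$, and (15),
$$\|y\|^2\ge(1-o(1))\|G(\hat\lambda_2)Vx\|^2\ge(1-o(1))\|G(z)Vx\|^2=(1-o(1))\,v|g'(z)|.$$
Letting $z\downarrow2$ shows that $\|y\|\to\infty$, so $\hat m\to0$. ∎

### A.4 The Expansion for Larger Minorities

**Proposition 3.** Suppose that $k\gg\sqrt n$. Let
$$\xi_i=\frac1{k\sqrt\beta}\sum_{j\in\mathcal C_2}(a_{ij}-p_{ij}),\qquad b_n=\sqrt\beta\big(\sqrt{R(\theta_2)}-1\big).$$
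Then
$$\big\|\hat Z\bar Q-X-[\,0,\ \xi+b_n\mathbf 1_{\mathcal C_2}]\big\|_*=o(k^{-1/2}).$$

*Proof.* Let $(\lambda,u)$ be the top eigenpair of $M^\circ$, with $\sqrt m=u^\top u_2>0$. Since $\theta\to\infty$, we have $\lambda/\theta\to1$ and $m\to1$, and all other eigenvalues are $O(1)$. Lemma 3 and the Weyl and Davis–Kahan inequalities give
$$(\hat\lambda_2/\theta_2)^{1/2}\hat u_2=(\lambda/\theta_2)^{1/2}u+O(\delta).\tag{16}$$
Let $\Pi_\ell$ project onto the vectors that are supported on $\mathcal C_\ell$ and sum to zero. Since $u\perp u_1$,
$$u=\sqrt m\,u_2+\Pi_1u+\Pi_2u.$$

*A resolvent estimate.* Fix a large constant $C_1$ and let $|z|=C_1$. Replacing $u_1$ by $f$ in the definition of $\mathcal W^\circ$ changes its resolvent by $O(\varepsilon)$. After this replacement, the minority block of the resolvent is $(z-W_2-Y^\top JY)^{-1}$, where $J$ is the resolvent of the compression of $W$ to $f^\perp$.

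Rigidity and interlacing give $\operatorname{tr}J/N=g(z)+O(\delta)$. Applying Lemma 2 to the real and imaginary parts of $J$ shows that this block equals $F(z)^{-1}I+O(\varepsilon)$. As $u_2=e+O(\varepsilon)$, we obtain
$$s(z):=u_2^\top(z-\mathcal W^\circ)^{-1}u_2=\frac1{F(z)}+O(\varepsilon),\qquad\Pi_2(z-\mathcal W^\circ)^{-1}u_2=O(\varepsilon).\tag{17}$$

*The component along $u_2$.* We have $u_2^\top(z-M^\circ)^{-1}u_2=(1/s(z)-\theta_2)^{-1}$, and the circle $|z|=C_1$ encloses every eigenvalue of $M^\circ$ except $\lambda$. Therefore
$$\begin{aligned}\lambda m&=u_2^\top M^\circ u_2-\frac1{2\pi\mathrm i}\oint\frac{z\,dz}{1/s(z)-\theta_2}\\&=\theta_2-\frac1{2\pi\mathrm i}\oint\frac{z\,dz}{F(z)-\theta_2}+O\Big(\delta+\frac\varepsilon{\theta^2}\Big).\end{aligned}$$
The last integrand equals $1+\theta_2/z+O(z^{-2})$ at infinity. It has exactly one pole outside the circle, because $(v-1)g^2+\theta_2g=1$ has exactly one root in the unit disc. By (5), the residue at that pole is $\theta_2R(\theta_2)$. Hence
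$$\lambda m/\theta_2=R(\theta_2)+o(k^{-1/2}).$$

*The other components.* The eigenvector equation gives
$$u=\theta_2\sqrt m\sum_{j\ge0}\lambda^{-j-1}(\mathcal W^\circ)^ju_2.$$
By (17) and Cauchy's formula, $\Pi_2(\mathcal W^\circ)^ju_2=O(C_1^j\varepsilon)$. For the term $j=1$, Lemmas 1 and 2 give
$$\Pi_1\mathcal W^\circ u_2=Ye+O(\varepsilon),\qquad\Pi_2\mathcal W^\circ u_2=W_2e+O(\delta+\varepsilon^2).$$
Consequently,
$$\Pi_1u=\theta^{-1}\big(Ye+o(1)\big),\qquad\Pi_2u=\theta^{-1}\big(W_2e+o(\varepsilon)\big).$$

Insert these estimates into (16), and recall that $\delta\ll k^{-1/2}\asymp\varepsilon/\theta$. The left side of (16) then equals $\sqrt{R(\theta_2)}\,u_2+\theta^{-1}\mathcal We$, up to a vector of norm $o(1/\theta)$ on $\mathcal C_1$ and $o(\varepsilon/\theta)$ on $\mathcal C_2$. Multiplying by $(\sigma\sqrt N\theta_2)^{1/2}\Omega^{-1}$, which has order $\sqrt k$, gives
$$\big\|\hat Z_{*2}-\sqrt{R(\theta_2)}\,\bar Z_{*2}-\xi\big\|_*=o(k^{-1/2}).$$
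The first column is controlled by Lemma 3. Finally, $\bar Q=I+O(\varepsilon^2)$, $\|\xi\|_*=O(k^{-1/2})$ and $\varepsilon^2b_n=O(\varepsilon^2\theta^{-4})=o(k^{-1/2})$, which completes the proof. ∎

### A.5 Proofs of the Main Results

By passing to subsequences, we may assume that $\theta\to\theta_0\in[0,\infty]$. If $\theta_0=\infty$, Lemma 3 gives $\hat u_2=e+o(1)$ and $\hat\lambda_2/\theta\to1$, uniformly in $\alpha$. Separation, recovery of all but $o(k)$ minority nodes, and consistency all follow. For Theorems 1 and 2, it therefore remains to consider $\theta_0<\infty$.

**Proof of Theorem 1.** Under the sufficient conditions, Proposition 2(a) gives $\|\sqrt k\,(y,x)-\mathbf 1_{\mathcal C_2}\|_*\to0$, which implies separation. It also shows that all but $o(k)$ entries of $x$ exceed $\frac23k^{-1/2}$, and all but $o(k)$ entries of $y$ are below $\frac13k^{-1/2}$ in absolute value. Since $\Gamma=I+o(1)$ is diagonal, the recovery statement follows.

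For the negative statements, we suppose that $\|x-e\|\le c_1$ for a small constant $c_1\le c_0$ and derive a contradiction. Lemma 5 gives $\|G(\hat\lambda_2)\|_F^2\le Cnk$.

First let $v<2$ and $\theta_0<2-v$. There are $O(n^{0.4})$ eigenvalues $h_a>2-n^{-0.4}$. By the Cauchy–Schwarz inequality, they contribute $O(n^{0.2}\varepsilon)=o(1)$ to $\operatorname{tr}G(\hat\lambda_2)/N$. Because $\hat\lambda_2\ge2-O(\delta)$, the remaining eigenvalues satisfy $\hat\lambda_2-h_a\ge(1-o(1))(2-\gamma_a)$, and they contribute at most $g(2)+o(1)=1+o(1)$. Thus (13) gives $2-v\le\theta_0(1+Cc_1)$, which is false for small $c_1$.

Now let $v=2$ and $k\ll(n/\log n)^{1/4}$, so that $k^{-2}\gg\delta$. Since $\operatorname{tr}G(z)^2$ decreases in $z$, Lemma 4(b) and the bound on $\|G(\hat\lambda_2)\|_F$ force $\kappa:=\hat\lambda_2-2\ge ck^{-2}$. Applying that lemma at $\hat\lambda_2$ gives
$$\hat\lambda_2-v_ng_n(\hat\lambda_2)=\sqrt{\hat\lambda_2^2-4}+O(\varepsilon^2+\delta\kappa^{-1/2})\ge\sqrt\kappa\ge c/k.$$
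By (13), $1/k\le C\theta$. This means $k\ge cn^{1/4}$, a contradiction. ∎

**Proof of Theorem 2.** By (4), the second coordinates of the majority tend to zero in mean square. Under the hypotheses of Proposition 2(a), equations (4) and (5) show that the second column of $\hat Z$, restricted to the minority, is
$$\sqrt{k\beta R(\theta)}\,\big(e+o(1)\big).$$
Under the hypothesis of Proposition 2(b), it is $o(\sqrt k)$. Together with Lemma 3, this proves (d). It also proves (b), because $R\equiv1$ when $v=2$.

For (a), let $v\ne2$. If $\theta_0>0$, then $R(\theta_0)\neq1$, so consistency fails by (6). If $\theta_0=0$ and $v<2$, separation fails, and hence so does consistency. If $\theta_0=0$ and $v>2$, then $R(\theta)\to\infty$ by (5), and (6) applies again.

For (c), work on the event on which the estimates of Sections A.2 and A.3 hold for all $\alpha$. Suppose that $\mathrm{err}_\alpha$ is below a sufficiently small constant for some $\alpha$. Then (6) gives $\|x-e\|\le c_0$. Since $\hat\lambda_2\ge1$, (4) and (6) also give $\hat m\le C\theta$. Combining this with Lemma 5,
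$$c'/k\le\hat m\le C'k/\sqrt n,$$
where $c'$ and $C'$ depend only on $B$. This is impossible if $k\le cn^{1/4}$ with $c$ small enough. ∎

**Proof of Corollary 1.** The concentration of the degrees gives $|\hat p-p|+|\hat q-q|=O(\delta+\varepsilon^2)$. At $\alpha=\hat\alpha$ we therefore have $v_n=2+o(\theta)$. The proof of Proposition 2 uses $v$ only through the relation $v_n-v=o(\theta)$, and its random inputs hold for all $\alpha$ at once. The proof of Theorem 2(b) thus applies to $\hat\alpha$ with $v=2$. The second statement is Theorem 2(c). ∎

**Proof of Theorem 3.** First let $\theta_0=\infty$. We pass from Proposition 3 to a fixed row by the exchangeability argument of Park and Hao (2026, Proposition 1). For any $t>0$, the fraction of rows in either community whose remainder exceeds $tk^{-1/2}$ tends to zero in probability. By exchangeability, the expectation of this fraction is the corresponding probability for a fixed row. The classical central limit theorem for $\xi_i$ now gives the convergence in (3). The formula for $b_n$ follows from
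$$R-1=\frac{v(v-2)g_*^4}{1-(v-1)^2g_*^4},\qquad\theta g_*\to1.$$

If $v=2$, then $b_n=0$. If $v\ne2$, then $\sqrt k\,|b_n|\asymp n^2k^{-7/2}$, which tends to zero exactly when $k\gg n^{4/7}$. When it does not tend to zero, no other alignment can remove the bias. Indeed, for $i\in\mathcal C_2$,
$$\sqrt k\big(\|\hat Z_{i*}\|^2-r\big)=\big(2\sqrt\beta+o_P(1)\big)\sqrt k\,(\xi_i+b_n)+o_P(1).$$
The left side does not depend on $Q_n$, and Definition 2 would require it to have a centered Gaussian limit.

Now let $\theta_0<\infty$, and suppose that the central limit theorem holds with some $Q_n$. Let $(a_1,a_2)$ be the first row of $Q_n$. By Lemma 3, the first columns of $\hat Z$ and $X$ agree entrywise up to $O(\delta+\varepsilon^2)=o(k^{-1/2})$. Evaluating the first column of $\hat Z=(\hat ZQ_n)Q_n^\top$ at fixed nodes $j\in\mathcal C_1$ and $i\in\mathcal C_2$ gives
$$\sqrt p\,(1-a_1)=a_2O_P(k^{-1/2})+o_P(k^{-1/2}),$$
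$$\frac q{\sqrt p}(1-a_1)=a_2\big(\sqrt\beta+o_P(1)\big)+o_P(k^{-1/2}).$$
The first equation gives $a_1\to1$, hence $a_2\to0$, and then $1-a_1=o_P(k^{-1/2})$. The second then gives $a_2=o_P(k^{-1/2})$.

It follows that $\hat Z_{i2}^2\overset p\to\beta$, and that $k\hat Z_{j2}^2$ converges in law to a variable with mean $q(1-q)/\beta$. Let $C_2$ be any constant with $\mathbb P(\hat\lambda_2\le C_2)\to1$. By (4), exchangeability and Fatou's lemma,
$$C_2\ge\mathbb E\big[\hat\lambda_2\mathbf 1\{\hat\lambda_2\le C_2\}\big]\ge(1-o(1))\Big(\theta+\frac v\theta\Big).$$
Each possible case now gives a contradiction.

- If $\theta_0=0$, the right side diverges, although $\hat\lambda_2=O(1)$.
- If $\theta_0>0$ and $v=2$, Proposition 2 gives $\hat\lambda_2\to\sqrt{\theta_0^2+4}<\theta_0+2/\theta_0$.
- If $\theta_0>0$ and $v\neq2$, Theorem 2(d) gives $\hat Z_{i2}^2\overset p\to\beta R(\theta_0)\neq\beta$.

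The central limit theorem therefore fails whenever $\theta_0<\infty$. ∎
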